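# Inference for conditioned Galton-Watson trees after their leaves have fallen

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremities of a tree are the part most easily lost in a measurement. We observe a critical conditioned Galton-Watson tree, of unknown size of order $n$, after its leaves have been deleted $r$ times. We ask how large $r$ may be if its scale parameter and original size are to be recovered. Under a tail condition $\mathbf E\,W(\xi)\le M$ on the number of children, with $W$ finite and regular, only two answers are possible: $r=o(\log n)$ if $\int^\infty x^{-3/2}\log W(x)\,dx$ converges, and $r=n^{o(1)}$ otherwise. With at most $K$ children per node, the answer is $r=o(n^{1/\max(K,4)})$. We also determine the minimax rate, up to constants, for bounded degrees and under a moment condition.

## 1. Introduction

Branching structures such as roots or blood vessels are recorded at a finite resolution, and their tips are often missing. One would still like to know the law and the size of the complete structure.

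For a Galton-Watson tree conditioned on its size, with critical offspring law $\mu$ of variance $\sigma^2$, the main parameter is the scale $\sigma^{-1}$. Following Bharath et al. [2], Azaïs, Genadot and Henry [1] estimate it from the Brownian limit of the tree, by fitting the Harris path to the mean excursion. In [1, Subsection 5.3.2] they hide the leaves, and find by simulation that their estimator is barely affected. In that experiment the hidden pieces keep their place on the time axis. A gap of length $2k$ can only contain $k$ sibling leaves, so no information is actually lost.

We ask what happens when the leaves are really gone, together with their number. More generally, *how many rounds of leaf deletion can be statistically undone?*

Let $q_r$ be the probability that an unconditioned tree survives $r$ rounds. What remains is a Galton-Watson tree whose offspring law is essentially the binomial thinning of $\mu$ with retention probability $q_r$. Its variance is $q_r\sigma^2\sim2/r$, so its scale forgets $\sigma$ to first order. Thinning at an unknown rate is usually not invertible. Here the rate is itself a function of $\mu$, and this restores identifiability. We prove that $\sigma$ and the original size can be estimated, uniformly over the class, exactly in the following ranges.

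| Offspring laws | Rounds that can be undone |
|---|---|
| at most $K$ children (Theorem 4.2) | $r=o(n^{1/\max(K,4)})$ |
| $\mathbf E\,W(\xi)\le M$, $\int^\infty x^{-3/2}\log W=\infty$ (Theorem 4.3) | $\log r=o(\log n)$ |
| $\mathbf E\,W(\xi)\le M$, $\int^\infty x^{-3/2}\log W<\infty$ (Theorem 4.3) | $r=o(\log n)$ |

For $W(x)=\exp(x^\alpha)$, the threshold thus jumps from $\log n$ to $n^{o(1)}$ at $\alpha=1/2$, and does not otherwise depend on $\alpha$. By contrast, if the original size is known, every $r=o(\sqrt n)$ is harmless (Remark 2.5). Theorem 4.4 gives the exact rate under a moment condition, uniformly in $r=o(\log n)$. It is $n^{-1/2}$ as long as at least half of the nodes remain, and slower afterwards.

The stability of Galton-Watson trees under erasure goes back to Kesten [8] and Neveu [10]; see also [5]. Hackl, Heuberger and Wagner [4] study the number of nodes removed in $r$ rounds. We know of no earlier work on the inverse problem.

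The closest statistical results concern thinning of independent data at a *known* rate $q$. Building on [9], Polyanskiy, Suresh and Wu [14] obtain the rate $n^{-\frac12\min(1,\,q/(1-q))}$ up to logarithms; see also [15]. The polynomial exponent in Theorem 4.4, the use of the three-lines theorem, and extremal functions of the form $e^{-T/(1-z)}$ come from their work. Logarithmic limits to extrapolation appear in [11] and in [7], which also uses minimum distance estimators and Laguerre polynomials. The integral in the table is a classical quasi-analyticity criterion [3], and we use Ingham's construction [6] on its convergent side.

Section 2 describes erased trees and the concentration of their empirical offspring law. Section 3 defines the estimators and reduces their error to a sum along the orbit $(q_j)$. The main results are stated and proved in Section 4, and Section 5 gives two examples.

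## 2. Erased conditioned Galton-Watson trees

### 2.1. Definition

Trees are rooted and ordered. We write $\mathrm{GW}(\mu)$ for the Galton-Watson law, and $\mathrm{GW}_n(\mu)$ for this law conditioned on $n$ nodes. The tree $\tau^{(r)}$ is obtained from $\tau$ by deleting all leaves $r\ge1$ times. It consists of the nodes whose subtree has height at least $r$.

Write $\mu\phi=\sum_k\phi(k)\mu(k)$. Fix $\varepsilon,M>0$ and a nondecreasing $W:[0,\infty)\to[1,\infty]$ with $\liminf_{x\to\infty}W(x)/x^4>0$. Let $\mathcal M$ be the set of laws on $\{0,1,\dots\}$ with mean $1$ such that
$$\mu(0)\ge\varepsilon,\qquad \mu(1)\ge\varepsilon,\qquad \mu W\le M .$$
We fix a law $\mu_0\in\mathcal M$ for which these inequalities are strict. Constants, including those in $\asymp$ and $O_P$, may depend on $W,M,\varepsilon,\mu_0$, but not on $\mu\in\mathcal M$, $r$ or $n$. Since $\sigma\asymp1$, estimating $\sigma$ and estimating $\sigma^{-1}$ are equivalent.

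We use three standard facts [12, 13] about i.i.d. variables $\xi,\xi_1,\xi_2,\dots$ of law $\mu$.

- **Cycle lemma.** If $\mathcal T\sim\mathrm{GW}(\mu)$ and $\Psi$ is a symmetric function of its numbers of children, then $\mathbf E[\Psi;\#\mathcal T=n]=\frac1n\mathbf E[\Psi(\xi_1,\dots,\xi_n);\sum_{i\le n}\xi_i=n-1]$.
- **Kolmogorov-Rogozin inequality.** For any law $\mu$, $\max_x\mathbf P(\sum_{i\le n}\xi_i=x)\le C\,[n(1-\max_k\mu(k))]^{-1/2}$.
- **Local limit theorem.** Uniformly on $\mathcal M$, $\mathbf P(\sum_{i\le n}\xi_i=n-1)\asymp n^{-1/2}$. Hence $\mathbf P(\#\mathcal T=n)\asymp n^{-3/2}$.

### 2.2. From leaf erasure to thinning

Set $F_\mu(y)=1-\sum_k\mu(k)(1-y)^k$, written $F$ when no confusion arises. The probability $q_j=q_j(\mu)$ that $\mathcal T$ has height at least $j$ satisfies $q_0=1$ and $q_{j+1}=F(q_j)$.

For $0<\theta\le1$, define the critical law $\mu^\theta$ by
$$F_{\mu^\theta}(y)=F_\mu(\theta y)/\theta,\qquad\text{that is,}\qquad \mu^\theta(j)=\theta^{-1}\mathbf P(\mathrm{Bin}(\xi,\theta)=j)\quad(j\ge1).$$
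Its variance is $\theta\sigma^2$, and
$$\mu^\theta(0)\ge\theta\mu(0),\qquad\mu^\theta(1)\ge\mu(1),\qquad\mu^\theta W\le\mu W/\theta.\tag{2.1}$$
Throughout, $q=q_r(\mu)$ and $\nu=\mu^q$. Tildes mark the same objects for a second law $\tilde\mu$.

**Lemma 2.1** (classical). *Given that it is not empty, $\mathcal T^{(r)}$ has law $\mathrm{GW}(\nu)$.*

*Proof.* For $j\ge1$, the root survives with $j$ children exactly when $j$ of its subtrees have height at least $r$. This has probability $q\nu(j)$. The surviving subtrees are then independent copies of $\mathcal T$ conditioned to survive. $\square$

### 2.3. Asymptotic behavior of the survival recursion

**Lemma 2.2.** *Let $\mu\in\mathcal M$. Then $F^{\circ j}(y)\asymp1/(j+1)$ for $y\in[1/2,1]$. Moreover, let $y_0,\dots,y_r\in(0,1]$ satisfy $y_j\asymp1/(j+1)$ and $y_{j+1}=F(y_j)+e_j$. There are positive numbers $c_j\asymp1$ such that*
$$(r+1)^2(y_r-q_r)=c_0(y_0-1)+\sum_{j<r}c_{j+1}(j+1)^2e_j.$$

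*Proof.* Write $F(y)=y-y^2h(y)$. By Taylor's formula, $h$ decreases from $\sigma^2/2$ to $\mu(0)$ on $[0,1]$ and has bounded derivative. By concavity, $F(y)/y\ge F(1)\ge\varepsilon$. Hence
$$\Phi(w):=1/F(1/w)=w+H(1/w),\qquad H(y)=\frac{h(y)}{1-yh(y)}\asymp1,\qquad|H'|\le C.$$
This gives the first claim, and also $\Phi'(w)=1+O(w^{-2})$. In addition $\Phi'(w)\ge F'(1/w)\ge\varepsilon$.

We have $1/y_{j+1}=\Phi(1/y_j)-e_j/(y_{j+1}F(y_j))$. Subtract $1/q_{j+1}=\Phi(1/q_j)$, apply the mean value theorem, and iterate. The coefficients that appear are products over $j$ of values of $\Phi'$ at points of order $j+1$. By the two estimates on $\Phi'$, all these products are of order $1$. $\square$

### 2.4. Empirical estimators

Conditioning on the *original* size destroys Lemma 2.1, but an exact description remains.

Let $\xi_1,\dots,\xi_n$ be conditioned to sum to $n-1$. Give each index $i$ a set of $\xi_i$ independent uniform labels in $[0,1]$, and let $d_i(u)$ count those not exceeding $u$. Starting from $N_0=n$ and $u_0=1$, set
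$$N_{j+1}=\#\{i:d_i(u_j)\ge1\}.$$
Let $u_{j+1}$ be the $(N_{j+1}-1)$-th smallest of all the labels, or $0$ if $N_{j+1}\le1$.

**Lemma 2.3.** *If $\tau\sim\mathrm{GW}_n(\mu)$, the size of $\tau^{(r)}$ and the multiset of its nonzero numbers of children are jointly distributed as $N_r$ and the multiset of nonzero $d_i(u_r)$.*

*Proof.* For $r=0$ this is the cycle lemma. Given its multiset of degrees, $\tau$ is uniform. Number its $N$ internal nodes, and let $k_1,\dots,k_N$ be their degrees. Such a numbered tree is specified by two choices:

- the $N-1$ child positions, among the $\sum k_i$ available, that hold internal nodes;
- an ordered tree on $\{1,\dots,N\}$ with the resulting degrees.

By the cycle lemma there are always $(N-1)!$ possibilities for the second choice. So the retained positions form a uniform $(N-1)$-subset, and $\tau^{(1)}$ is again uniform given its degrees.

The label construction has the same transitions. Indeed, given the successive sets of labels retained so far, the order within the last set is uniform. $\square$

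Let $N=\#\tau^{(r)}$, and let $\widehat\nu$ be the empirical law of the numbers of children in $\tau^{(r)}$. With $d(u)\sim\mathrm{Bin}(\xi,u)$, put
$$\|\phi\|_*=|\phi(1)|+\sup_{0\le u\le\min(1,2q)}\big(\mathbf E\,\phi(d(u))^2\big)^{1/2}.$$

**Theorem 2.4.** *Let $\tau\sim\mathrm{GW}_n(\mu)$ with $\mu\in\mathcal M$ and $r=o(\sqrt n)$. Then $N=nq+O_P(\sqrt n)$. For each $\eta>0$ and all large $n$, there is an event $\Omega$ of probability at least $1-\eta$ such that, for every $\phi$,*
$$\mathbf E\big[|\widehat\nu\phi-\nu\phi|;\Omega\big]\le C_\eta\,r\,n^{-1/2}\|\phi\|_*.$$

*Proof.* We work in the setting of Lemma 2.3. By the facts in Subsection 2.1, each half of the conditioned sample has a bounded density with respect to the i.i.d. law. Splitting a centered sum into halves therefore transfers first moment bounds from the i.i.d. case, including bounds on suprema.

**The level $u_r$.** Put $Z(u)=\frac1n\sum_i d_i(u)$ and $D(u)=\frac1n\sum_i(d_i(u)-1)_+$. Their i.i.d. means are $u$ and $\psi(u)=u-F(u)$.

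For i.i.d. nonnegative nondecreasing processes $X_i$, one has
$$\mathbf E\sup_{u\le y}\Big|\sum_{i\le n}(X_i(u)-\mathbf EX_i(u))\Big|\le C\big(n\,\mathbf EX_1(y)^2\big)^{1/2}.$$
This is [18, Theorem 2.14.1], since a totally ordered class of functions is a VC class. Also $\mathbf E(d(y)-1)_+^2\le\sigma^2y^2$. Hence
$$X=\sup_{u\le1}|Z(u)-u|,\qquad Y_j=\sup_{u\le\min(1,3q_j)}|D(u)-\psi(u)|$$
satisfy $\mathbf EX\le C/\sqrt n$ and $\mathbf EY_j\le Cq_j/\sqrt n$.

Let $z_j=Z(u_j)$, so that $z_0=1-1/n$. As long as $z_j>0$,
$$z_{j+1}=z_j-D(u_j)-1/n=:F(z_j)+e_j.$$
If $X\le q$ and $z_j\le2q_j$, then $u_j\le3q_j$ and $|e_j|\le\bar e_j:=Y_j+Cq_jX+1/n$. Moreover
$$R:=\sum_{j<r}(j+1)\bar e_j=O_P(r/\sqrt n).$$
With probability tending to one, $X\le q$ and $R$ is smaller than any given constant. On this event, suppose that $z_i/q_i\in[1/2,2]$ for all $i<j$. Then $z_j\asymp q_j$, and Lemma 2.2 gives $|z_j/q_j-1|\le CR\le1/2$. By induction this holds up to $j=r$. So $z_r=(N-1)/n$ and $u_r$ both equal $q+O_P(n^{-1/2})$.

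Let $\Omega$ be the event that $u_r$ and $N/n$ lie in $J=[q-A/\sqrt n,\,q+A/\sqrt n]$, where $A=A_\eta$ is large. For large $n$, $J\subset[q/2,\min(2q,1-\varepsilon/2)]$.

**The empirical law.** Subtracting a constant, we may assume $\phi(0)=0$. Then
$$N(\widehat\nu\phi-\nu\phi)=\sum_i\big[\phi(d_i(q))-q\,\nu\phi\big]+(nq-N)\nu\phi+\sum_i\big[\phi(d_i(u_r))-\phi(d_i(q))\big].$$
The first sum is centered under the i.i.d. law, so its mean absolute value is at most $C\sqrt n\|\phi\|_*$.

For $u\in J$ and $d=d(u)$, we have $\mathbf P(d=1)\le u$ and $\mathbf E[d^2;d\ge2]\le2\sigma^2u^2$. The Cauchy-Schwarz inequality gives $\mathbf E[d\,|\phi(d)|]\le Cu\|\phi\|_*$. In particular $|\nu\phi|\le C\|\phi\|_*$, which controls the second term on $\Omega$.

On $\Omega$, each term of the last sum is at most the total variation of $\phi(d_i(\cdot))$ on $J$. In the i.i.d. case, its mean is at most
$$\int_J\mathbf E\Big[\Big(\frac{d(u)}u+\frac{\xi-d(u)}{1-u}\Big)|\phi(d(u))|\Big]du\le CA\,n^{-1/2}\|\phi\|_*.$$
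Dividing by $N\asymp n/r$ ends the proof. $\square$

The fourth moment bound gives $\|\mathbf 1_{\{j\}}\|_*\le C(1+j)^{-2}$ and $\|\binom\cdot2\|_*\le Cq$. Therefore
$$\|\widehat\nu-\nu\|_1+r\,\big|(\widehat\nu-\nu)\tbinom\cdot2\big|=O_P(r/\sqrt n).\tag{2.2}$$

**Remark 2.5.** If the size $n$ is known, then $\frac{2n}N\,\widehat\nu\binom\cdot2=\sigma^2+O_P(r/\sqrt n)$. The lower thresholds found below are thus caused by the loss of the size.

## 3. Estimation procedure

### 3.1. Estimation by minimal distance

Given a seminorm $\|\cdot\|$ on signed measures, let $\tilde\mu$ minimize $\|\widehat\nu-\tilde\nu\|$ over the class under study. The classes we use are compact and the criteria continuous, so a minimizer exists. We estimate $\sigma$ by $\tilde\sigma$ and the original size by $N/\tilde q$, with arbitrary values if $N=0$. By construction,
$$\|\tilde\nu-\nu\|\le2\|\widehat\nu-\nu\|.\tag{3.1}$$

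### 3.2. From the erased law to the scale

Consider two laws $\mu,\tilde\mu\in\mathcal M$, named so that $\theta=\tilde q/q\le1$. By Lemma 2.2, $\theta\ge c$. Define
$$\Delta(y)=F_\mu(y)-F_{\tilde\mu^\theta}(y)=\sum_k\delta_k(1-y)^k,\qquad\delta=\tilde\mu^\theta-\mu.$$
By (2.1), $|\delta|W\le C$. Since $(\tilde\mu^\theta)^q=\tilde\nu$, we have
$$\Delta(qy)=q\sum_j(\tilde\nu-\nu)(j)\,(1-y)^j.\tag{3.2}$$
The data therefore control $\Delta$ on the disc $|y-q|\le q$. The next result shows that its values are needed along the whole orbit $q_0,\dots,q_{r-1}$. Put
$$\Sigma(\Delta)=\sum_{j<r}|\Delta(q_j)|/q_j^2.$$

**Proposition 3.1.** *We have $|1-\tilde q/q|+|\sigma-\tilde\sigma|\le C\big(\Sigma(\Delta)+|\Delta''(0)|\big)$.*

*Proof.* The sequence $y_j=\theta q_j$ satisfies $y_0=\theta$, $y_r=\tilde q$ and $y_{j+1}=F_{\tilde\mu}(y_j)+\theta\Delta(q_j)$. In Lemma 2.2 for $\tilde\mu$, the left side vanishes, so $1-\theta\le C\Sigma(\Delta)$. It remains to note that $\Delta''(0)=\theta\tilde\sigma^2-\sigma^2$. $\square$

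In particular $\nu$ and $r$ determine $\mu$: if $\nu=\tilde\nu$, then $\Delta\equiv0$, so $\theta=1$ and $\mu=\tilde\mu$.

## 4. Main results

### 4.1. Statistical framework

Let $r=r_n$ be known. We observe $\tau^{(r)}$, where $\tau\sim\mathrm{GW}_m(\mu)$ and both $m\in[n,2n]$ and $\mu$ are unknown.

The scale is *estimable* if some estimator satisfies $\widehat\sigma/\sigma\to1$ in probability, uniformly in $(m,\mu)$. Estimability of the size $m$ is defined in the same way. A sequence $\rho_n$ is a *lower bound* if, for some $c>0$ and all large $n$,
$$\inf_{\widehat\sigma}\sup_{m,\mu}\mathbf P(|\widehat\sigma-\sigma|\ge c\rho_n)\ge1/4.$$
It is the *minimax rate* if, in addition, some estimator has error $O_P(\rho_n)$ uniformly. Over $\mathcal M$, a lower bound for $r$ rounds remains valid for any larger number of rounds, since further deletions can be applied to the data.

We also use the subclass
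$$\mathcal M_r=\{\mu\in\mathcal M:q_r(\mu)\ge\kappa\},\qquad\kappa=q_r(\mu_0),$$
in which the surviving fraction is at least that of $\mu_0$.

All our lower bounds come from one construction. Let $\pi$ be a nonnegative measure with $\pi W$ small, and let $\lambda=\varepsilon^{-1}\sum k^2\pi(k)$. Let $\mu$ be the critical law with
$$\mu(k)=(1-\lambda)\mu_0(k)+\pi(k)\qquad(k\ge2).\tag{4.1}$$
It satisfies the inequalities defining $\mathcal M$ with a fixed margin.

The function $y-F_\mu(y)=\sum_{k\ge2}\mu(k)[(1-y)^k-1+ky]$ is linear in these weights. It is at least $\varepsilon y^2$ for $\mu_0$, and the bracket lies in $[0,k^2y^2]$. Hence $0\le F_\mu-F_{\mu_0}\le C\lambda y^2$, and Lemma 2.2 gives
$$\kappa\le q\le\kappa(1+C\lambda).\tag{4.2}$$

**Proposition 4.1.** *There is $\eta_0>0$ with the following property. Let $r=o(\sqrt n)$, and let $\mu$ be given by (4.1) with $\pi W\le\eta_0$. Let $\Gamma(y)=\sum\gamma_k(1-y)^k$ satisfy $|\gamma_k|\le\pi(k)$, $\Gamma(0)=\Gamma'(0)=0$, and $\Gamma\ge0$ on $[0,1]$. Both $\pi$ and $\Gamma$ may depend on $n$. Write $\Gamma(qy)/q=\sum\zeta_j(1-y)^j$, and assume that*
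$$\Sigma(\Gamma)\le\eta_0,\qquad nq\sum_j\min\Big(|\zeta_j|,\frac{\zeta_j^2}{\nu(j)}\Big)\le\eta_0.\tag{4.3}$$
*Then $\Sigma(\Gamma)$ is a lower bound over $\mathcal M_r$, and hence over $\mathcal M$. If it is bounded away from $0$, the size is not estimable either.*

*Proof.* **The second law.** The law $\mu'=\mu-\gamma$ belongs to $\mathcal M$, and $F_{\mu'}=F_\mu+\Gamma$. Apply Lemma 2.2 for $\mu'$, first to $(q_j)$ and then to the orbit of a point $y\in[1/2,1]$:
$$r^2\big(q_r(\mu')-q\big)\asymp\Sigma(\Gamma),\qquad r^2\big(q_r(\mu')-F_{\mu'}^{\circ r}(y)\big)\asymp1-y.$$
So there is $\theta$ with $F_{\mu'}^{\circ r}(\theta)=q$ and $1-\theta\asymp\Sigma(\Gamma)$.

Put $\tilde\mu=(\mu')^\theta$. Then
$$\tilde q=q/\theta,\qquad\tilde\nu=(\mu')^q=\nu-\zeta,\qquad\tilde\sigma^2=\theta(\sigma^2-\Gamma''(0))\le\theta\sigma^2.$$
Thus $\sigma-\tilde\sigma\ge c\Sigma(\Gamma)$. For small $\eta_0$, (2.1) and (4.2) show that $\mu,\tilde\mu\in\mathcal M_r$. It suffices to find priors on $m$ for which the two laws of the observation are within total variation distance $1/2$.

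**The priors.** Let $I=[1.3\,nq,1.6\,nq]$. Condition $\mathcal T\sim\mathrm{GW}(\mu)$ on $E=\{q\,\#\mathcal T\in I\}$. For $\tilde\mu$, condition on $\tilde q\,\#\mathcal T\in I$. Both laws are mixtures over sizes in $[n,2n]$, and $\mathbf P(E)\asymp n^{-1/2}$.

We claim that $E'=\{\#\mathcal T^{(r)}\in I\}$ satisfies $\mathbf P(E\triangle E')=o(n^{-1/2})$. Write $\mathcal T_v$ for the subtree at a potential node $v$. By the branching property, for $x\ge1$,
$$\mathbf E[\#\mathcal T^{(r)};\#\mathcal T\le x]\le q\sum_v\mathbf P\big(v\in\mathcal T,\ \#(\mathcal T\setminus\mathcal T_v)\le x\big)\le\frac q{\mu(0)}\mathbf E[\#\mathcal T;\#\mathcal T\le x+1]\le Cq\sqrt x.$$
The middle inequality comes from requiring $v$ to be a leaf. By Markov's inequality, sizes below $\eta n$ contribute $O(\sqrt{\eta/n})$ to $\mathbf P(E')$.

For sizes $m\ge\eta n$, Theorem 2.4 gives $N/(mq)\to1$ in probability, uniformly. Sizes for which $mq$ is within $\eta nq$ of an endpoint of $I$ have total mass $O(\eta/\sqrt n)$. Letting $\eta\to0$ proves the claim, and the same argument applies to $\tilde\mu$.

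By Lemma 2.1, the two observations are therefore within $o(1)$ of $Q$ and $\tilde Q$, the laws $\mathrm{GW}(\nu)$ and $\mathrm{GW}(\tilde\nu)$ conditioned on a size in $I$. Both conditioning events have probability of order $1/(q\sqrt n)$.

**Comparison of $Q$ and $\tilde Q$.** Let $\mathcal L$ be the sum of $\log(\tilde\nu/\nu)$ over the numbers of children. The sum in (4.3) bounds $\sum_j(\sqrt{\nu(j)}-\sqrt{\tilde\nu(j)})^2$. So i.i.d. samples of size at most $nq$ from $\nu$ and $\tilde\nu$ are within total variation distance $\sqrt{\eta_0}$. Under either law, their log-likelihood ratio exceeds $1/100$ in absolute value with probability at most $C\sqrt{\eta_0}$.

For $N\in I$, apply the cycle lemma and split the sample into halves. If $|\mathcal L|>1/50$, the preceding event occurs on one half. The other half must then have a prescribed sum, which has probability at most $C/\sqrt{Nq}$ by (2.1) and the Kolmogorov-Rogozin inequality. Therefore
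$$Q(|\mathcal L|>1/50)\le Cq\sqrt n\sum_{N\in I}\frac{\sqrt{\eta_0}}{N\sqrt{Nq}}\le C\sqrt{\eta_0},$$
and likewise for $\tilde Q$. On $\{|\mathcal L|\le1/50\}$, the density $d\tilde Q/dQ$ is a constant times $e^{\mathcal L}$. Hence the distance between $Q$ and $\tilde Q$ is at most $1/10$ when $\eta_0$ is small.

Finally, $mq/N$ is close to $1$ under the first prior and to $\theta$ under the second. If $1-\theta\ge c$, a consistent estimator of $m$ would distinguish the two. $\square$

### 4.2. Bounded numbers of children

**Theorem 4.2.** *Let $K\ge2$ be an integer, and let $W$ be finite exactly on $[0,K]$. The scale, and likewise the size, is estimable over $\mathcal M$ if and only if $r=o(n^{1/\max(K,4)})$. In that case the minimax rate is $r^{\max(K,4)/2}/\sqrt n$.*

*Proof.* **Upper bound.** Use the seminorm $\|\zeta\|=\sum_{k=2}^Kr^{k/2-1}|\zeta\binom\cdot k|$. Since $\|\binom\cdot k\|_*\le Cq^{k/2}$, Theorem 2.4 and (3.1) give $\|\tilde\nu-\nu\|=O_P(n^{-1/2})$.

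Here $\Delta(y)=\sum_{k=2}^Kb_ky^k$. By (3.2), $|b_k|q^{k-1}=|(\tilde\nu-\nu)\binom\cdot k|$, so $b_k=O_P(r^{k/2}/\sqrt n)$. Moreover
$$\Sigma(\Delta)+|\Delta''(0)|\le C\Big(r|b_2|+\log(2r)|b_3|+\sum_{k\ge4}|b_k|\Big).$$
Proposition 3.1 gives the stated rate for $\tilde\sigma$ and for $\tilde q/q$. With Theorem 2.4, it follows for the size as well.

**Lower bound.** Let $k=2$ or $k\ge4$, with $W(k)<\infty$. Take $\pi$ equal to a small constant on $\{0,\dots,k\}$, and $\Gamma(y)=by^k$ with $b=\eta r^{k/2}/\sqrt n$.

For $j\le k$ we have $|\zeta_j|\le Cbq^{k-1}$ and $\nu(j)\ge cq^{k-1}$. So the second expression in (4.3) is at most $Cnb^2q^k\le C\eta^2$. Also $\Sigma(\Gamma)=br$ if $k=2$, and $\Sigma(\Gamma)\asymp b$ if $k\ge4$. For small $\eta$, Proposition 4.1 shows that
$$r^{\max(k,4)/2}/\sqrt n\ \text{ is a lower bound whenever it is bounded.}\tag{4.4}$$
Take $k=K$ if $K\ge4$, and $k=2$ otherwise. If $r\ge cn^{1/\max(K,4)}$ along a subsequence, applying the construction with $\lfloor cn^{1/\max(K,4)}\rfloor$ rounds rules out estimability. $\square$

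### 4.3. Unbounded numbers of children: a dichotomy

**Theorem 4.3.** *Assume that $W$ is finite and that $u\mapsto\log W(e^u)$ is convex. Put*
$$\mathcal I=\int_1^\infty\frac{\log W(x)}{x^{3/2}}\,dx.$$

1. *If $\mathcal I<\infty$, the scale is estimable over $\mathcal M$ if and only if $r=o(\log n)$.*
2. *If $\mathcal I=\infty$, it is estimable over $\mathcal M$ if and only if $\log r=o(\log n)$.*

*The same holds for the size. In both cases the minimal $\ell^1$ distance estimator is consistent in the whole range.*

*Proof.* We begin with what the two positive statements share. If $r=n^{o(1)}$, then (2.2) and (3.1) give $\|\tilde\nu-\nu\|_1\le n^{-1/3}$ with probability tending to one. By Proposition 3.1, it suffices to show that $\Sigma(\Delta)+|\Delta''(0)|\to0$ along any deterministic sequence of pairs with this property.

By (3.2), $|\Delta|\le n^{-1/3}$ on the disc $|y-q|\le q$. Suppose that $|\delta|$ has a bounded moment of order $i+1$, and put $h=n^{-1/(3i+3)}$. For large $n$ we have $h\le q$. The Taylor polynomial of $\Delta$ of degree $i$ is then $O(h^{i+1})$ on $[0,h]$. By equivalence of norms on polynomials of degree $i$,
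$$|\Delta^{(i)}(0)|\le C_i\,n^{-1/(3i+3)}.\tag{4.5}$$
This always applies for $i\le3$. In particular $\Delta''(0)\to0$.

**Sufficiency in case 1.** The holomorphic function $\Delta(1/w)$ is bounded by $2$ on $\operatorname{Re}w\ge1/2$, and by $n^{-1/3}$ on $\operatorname{Re}w\ge1/(2q)$. Hadamard's three-lines theorem gives $|\Delta(1/w)|\le2n^{-qw/3}$ for $1\le w\le1/q$. Hence, when $r=o(\log n)$,
$$\Sigma(\Delta)\le C\sum_{j\ge1}j^2\exp(-cj\log n/r)\to0.$$

**Sufficiency in case 2.** Let $\omega(x)$ be the right derivative of $\log W(e^u)$ at $u=\log x$. By Fubini's theorem, $\int_1^\infty\omega(x)x^{-3/2}dx=\infty$.

Consider a law with $\mathbf E\,W(\xi)\le C$, and let $m_k$ be its moments. If $x\ge1$ and $1\le k\le\omega(x)$, convexity gives $W(y)\ge(y/x)^k$ for $y\ge x$. Hence $m_k^{1/k}\le Cx$. Since $\omega$ is unbounded, every moment is uniformly bounded. Moreover
$$\sum_{k\ge1}m_k^{-1/(2k)}=\frac12\int_0^\infty\#\{k:m_k^{1/k}\le y\}\frac{dy}{y^{3/2}}\ge c\int_1^\infty\frac{\omega(x)-1}{x^{3/2}}\,dx=\infty.$$
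This is Carleman's condition, under which a law on $[0,\infty)$ is determined by its moments [16].

Now (4.5) holds for every $i$. Any joint limit point of $\mu$ and $\tilde\mu^\theta$ therefore consists of two laws with finite $W$-moment and the same moments, and these laws must be equal. It follows that $\Delta\to0$ uniformly on $[0,1]$.

Taylor's formula and (4.5) also give $|\Delta(y)|\le Cn^{-1/12}y^2+Cy^4$. For fixed $j_0$, use the uniform convergence for $j<j_0$ and this bound for $j\ge j_0$:
$$\Sigma(\Delta)\le o(1)+Crn^{-1/12}+C/j_0.$$
Hence $\Sigma(\Delta)\to0$.

**Necessity in case 2.** If $\log r\ne o(\log n)$, then $r\ge n^{1/k}$ along a subsequence, for some $k\ge4$. The construction leading to (4.4) only required $W(k)<\infty$. Apply it with $\lfloor n^{1/k}\rfloor$ rounds.

**Necessity in case 1.** Passing to a subsequence and decreasing $r$, we may assume $r=\lfloor c_1\log n\rfloor$ with $c_1>0$. Since $q\asymp1/r$, we can fix a constant $T$ such that $e^{-T/(2q)}/q\le n^{-4}$ for all $\mu\in\mathcal M$ and large $n$. We construct a perturbation that vanishes like $e^{-T/y}$ at $0$ and has $W$-summable coefficients.

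The nondecreasing function
$$G(x)=\log W\big(2(T+1)x^2\big)+4\log(1+x)$$
satisfies $\int_1^\infty G(x)x^{-2}dx<\infty$. Let the sequence $(a_l)$ contain $\lceil G(2^{i+1})\rceil$ copies of $2e\,2^{-i}$ for each $i\ge i_0$, where $i_0$ is large enough that $\sum a_l\le1$. Following Ingham, put
$$\Pi(w)=\prod_l\frac{1-e^{-a_lw}}{a_lw}.$$
This entire function is positive on the real line. With $x=\max(0,-\operatorname{Re}w)$, the $l$-th factor has modulus at most $e^{a_lx}\min(1,2/(a_l|w|))$. Hence
$$|\Pi(w)|\le e^x\min\big(1,Ce^{-G(|w|)}\big).$$

Let $\Gamma(y)=\eta e^{-T/y}\Pi(1/y)$. Cauchy's formula in the variable $w=1/y$ gives
$$|\gamma_k|=\frac\eta{2\pi}\Big|\int_{\operatorname{Re}w=1/2}e^{-Tw}\Pi(w)\Big(1-\frac1w\Big)^{-k-1}\frac{dw}{w^2}\Big|.$$
For $k\ge1$, the only pole of the integrand is $w=1$.

Let $R^2=k/(2T+2)$, with $k$ large enough that $R\ge2$. Replace the part of the line inside $|w|\le R$ by the arc of $|w|=R$ to its left. On this arc,
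$$|1-1/w|^2\ge1+2x/R^2\ge e^{x/R^2}.$$
Thus $|1-1/w|^{-k-1}\le e^{-(T+1)x}$, which cancels the growth of $e^{-Tw}\Pi(w)$. On the whole new contour, the integrand is therefore at most $Ce^{-G(R)}/|w|^2$. This gives $W(k)|\gamma_k|\le C\eta/k^2$, so $|\gamma|W\le C\eta$.

We apply Proposition 4.1 with $\pi=|\gamma|$. The function $\Gamma$ is positive on $(0,1]$ and flat at $0$, and $\Sigma(\Gamma)\asymp\eta$. Cauchy's estimate gives $|\zeta_j|\le e^{-T/(2q)}/q\le n^{-4}$. Since $\mathbf E\,\mathrm{Bin}(k,q)^4\le qk^4$, we also have $\sum j^4|\zeta_j|\le\sum k^4|\gamma_k|\le C$. The geometric mean of these bounds gives $|\zeta_j|\le Cn^{-2}(1+j)^{-2}$. So (4.3) holds for a small constant $\eta$, and neither the scale nor the size is estimable. $\square$

### 4.4. The minimax rate under a moment condition

**Theorem 4.4.** *Let $W(x)=(1+x)^a$ with $a\ge4$, let $r=o(\log n)$, and put $\beta=\kappa/(1-\kappa)$. The minimax rate over $\mathcal M_r$ is*
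$$\rho_n=\begin{cases}n^{-1/2}&\text{if }\kappa\ge1/2,\\[1mm] n^{-\beta/2}\Big(\dfrac{\log n}r\Big)^{-a(1-\beta/2)-1/2}&\text{if }\kappa<1/2.\end{cases}$$

The proof uses the Laguerre polynomials $L_k(t)=\sum_i\binom ki(-t)^i/i!$, which turn thinning into a dilation. They satisfy $|L_k(t)|\le e^{t/2}$ for $t\ge0$, and the definition gives
$$\mathbf E\,L_{\mathrm{Bin}(k,q)}(s)=L_k(qs),\qquad\int_0^\infty e^{-t/y}L_k(t)\,dt=y(1-y)^k.\tag{4.6}$$
Put $v_k(t)=\sqrt t\,e^{-t/2}L_k(t)$. The next lemma is proved at the end of the section.

**Lemma 4.5.** *For $\alpha\ge0$ and $0\le t\le t'\le t+1$, we have $|v_k(t')-v_k(t)|\le C_\alpha\big(\frac{1+k}{1+t}\big)^\alpha$.*

*Proof of Theorem 4.4.* Suppose first that $\kappa\ge1/2$, so that $r$ is bounded. Use the seminorm on the left of (2.2). Since $[0,1]\subset[0,2q]$, (3.2) gives $\Sigma(\Delta)+|\Delta''(0)|=O_P(n^{-1/2})$. The lower bound is (4.4) with $k=2$.

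From now on $\kappa<1/2$. Since $q_j(\mu_0)$ decreases to $0$, there is a constant $b>0$ with $\kappa\le1/2-2b$. Put $p=1-\kappa$ and $\ell=(\log n)/r\to\infty$. Define $S$ and $T$ by
$$e^{pS}=n\ell^{-a},\qquad T=\kappa S.$$
Then $S\asymp\log n$, $T\asymp\ell$ and $\rho_n\asymp T^{-a-1/2}e^{-T/2}$.

**Upper bound.** Write $U_\zeta(s)=\sum_j\zeta_jv_j(s)$, and use the seminorm
$$\|\zeta\|=\|\zeta\|_1+r\big|\zeta\tbinom\cdot2\big|+S^{a/2}\int_0^Se^{-b(S-s)}|U_\zeta(s+1)-U_\zeta(s)|\,ds.$$
By Lemma 4.5 with $\alpha=a/2$, the function $j\mapsto v_j(s+1)-v_j(s)$ has norm $\|\cdot\|_*$ at most $C(1+s)^{-a/2}$. Theorem 2.4 and (3.1) then give $\|\zeta\|=O_P(r/\sqrt n)$ for $\zeta=\tilde\nu-\nu$.

We work on the event $\|\zeta\|\le Ar/\sqrt n$, and let constants depend on $A$. By (3.2), $|\Delta''(0)|\le Cr/\sqrt n\le C\rho_n$. If $q\ge1/2$, the argument above also bounds $\Sigma(\Delta)$. So assume $\kappa\le q<1/2$.

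Put $V(t)=\sum\delta_kv_k(t)$ and $u=q^{3/2}U_\zeta$. By (3.2) and (4.6),
$$V(qs)=e^{(1-q)s/2}u(s).\tag{4.7}$$
The moment condition, through Lemma 4.5, controls the increments of $V$. The data control those of $u$:
$$|V(t')-V(t)|\le C(1+t)^{-a}\qquad(t\le t'\le t+1),\tag{4.8}$$
$$\int_0^Se^{-b(S-s)}|u(s+1)-u(s)|\,ds\le CrS^{-a/2}n^{-1/2}\le Ce^{-pS/2}T^{-a}.\tag{4.9}$$
Together they control $V$ itself, because (4.7) gives
$$(e^{(1-q)/2}-1)V(qs)=V(qs+q)-V(qs)-e^{(1-q)(s+1)/2}\big(u(s+1)-u(s)\big).$$
Integrating, we get $\int_{S-1}^S|V(qs)|\,ds\le CT^{-a}$. We propagate this forward with (4.8) and backward with (4.9):
$$|V(t)|\le CT^{-a}(1+t-qS)\qquad(t\ge qS),\tag{4.10}$$
$$\int_{S-i-1}^{S-i}|u|\le CT^{-a}\big(e^{-(1-q)S/2}+e^{-pS/2+bi}\big)\qquad(0\le i\le S/2).\tag{4.11}$$

By (4.6), $\Sigma(\Delta)\le\int_0^\infty\mathcal K(t)|V(t)|\,dt$, where
$$\mathcal K(t)=t^{-1/2}e^{t/2}\sum_{j<r}q_j^{-3}e^{-t/q_j}.$$
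We have $\mathcal K(t)\le Cr^4t^{-1/2}e^{-t/2}$ for all $t$, and the factor $r^4$ can be dropped for $t\ge1$. We split the integral into three ranges.

*The range $t\ge qS$.* By (4.10) and $qS\ge T$, it contributes at most $CT^{-a-1/2}e^{-T/2}$.

*The range $qS/2\le t\le qS$.* By (4.7) and (4.11), it contributes at most
$$CT^{-a-1/2}\sum_{0\le i\le S/2}\Big(e^{-qS/2-(1/2-q)i}+e^{-T/2-bi}\Big).$$
This sum is $O(e^{-T/2})$. Indeed, if $q\le1/2-b$, both series are geometric. Otherwise $q\ge\kappa+b$, and $Se^{-qS/2}\le Ce^{-T/2}$.

*The range $t\le qS/2$.* Here we use (4.7) and $|U_\zeta(s)|\le\sqrt s\,\|\zeta\|_1$. The contribution is at most
$$Cr^5Sn^{-1/2}e^{(1/2-\kappa)S/2}\le Cr^5Se^{-bS}e^{-T/2}\le C\rho_n.$$

Thus $\Sigma(\Delta)\le C\rho_n$, and Proposition 3.1 gives the upper bound.

**Lower bound.** Fix an integer $J\ge a+1$. For $t\ge1$, let $g_k(t)$ be the Taylor coefficients of $(1-z)^{2J}e^{-t/(1-z)}$. On the unit disc, its derivative of order $i\le J$ is bounded by $Ct^ie^{-t/2}$. Parseval's identity gives
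$$\sum_k(1+k/t)^{2J}g_k(t)^2\le Ce^{-t}.\tag{4.12}$$

Put $T_1=T+1$ and $B=\eta T_1^{-a-1/2}e^{T_1/2}$. We apply Proposition 4.1 with
$$\Gamma(y)=By^{2J}e^{-T_1/y},\qquad\pi(k)=|\gamma_k|+\eta T_1^{-a-1}(1+k/T_1)^{-a-2}.$$
By (4.12) and the Cauchy-Schwarz inequality, $\sum(1+k/T_1)^a\pi(k)\le C\eta T^{-a}$. Hence $\pi W\le C\eta$ and $\lambda\le CT^{-2}$. Moreover $\Sigma(\Gamma)\asymp\Gamma(1)\asymp\eta\rho_n$.

Put $S_1=T_1/q$, so that $\zeta_j=Bq^{2J-1}g_j(S_1)$. By (4.2), for large $n$,
$$S_1-T_1\ge\frac p\kappa\,T_1(1-CT^{-2})\ge pS+cr.\tag{4.13}$$

For $j\ge2$ we have $\nu(j)\ge q^{-2}\,\mathbf E\,\pi(X)$, where $X+1$ is the time of the $(j+1)$-th success in Bernoulli trials of parameter $q$. By Markov's inequality, $X\le2(j+1)/q$ with probability at least $1/2$. Therefore
$$\nu(j)\ge c\eta\,r^{-C}T^{-a-1}(1+j/S_1)^{-a-2}.$$
By (2.1), this also holds for $j=0,1$. Combining it with (4.12) and (4.13) gives
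$$\sum_j\frac{\zeta_j^2}{\nu(j)}\le C\eta\,r^CT^{-a}e^{T_1-S_1}\le C\eta\,\frac{r^Ce^{-cr}}n\le\frac{C\eta}n.$$
So (4.3) holds for a small constant $\eta$, and $\rho_n$ is a lower bound. $\square$

*Proof of Lemma 4.5.* Let $t_k=4k+2$. We use the classical bounds [17, Lemma 1.5.3]
$$|e^{-t/2}L_k(t)|\le C(t_kt)^{-1/4}\quad(0<t\le t_k/2),\qquad|e^{-t/2}L_k(t)|\le Ce^{-ct}\quad(t\ge3t_k/2).$$
The second settles the case $t\ge3t_k/2$. In the remaining range it is enough to bound the increments by a constant. The first bound gives $|v_k|\le C$ on $[0,t_k/2]$, so it suffices to show that $|v_k'|\le C$ on $[t_k/2,\infty)$.

Laguerre's equation reads
$$v_k''+Pv_k=0,\qquad P(t)=\frac{t_k}{4t}+\frac1{4t^2}-\frac14.$$
By the mean value theorem, there is a point of $[t_k/4,t_k/2]$ at which $v_k$, $v_k'$ and $P$ are all bounded. Since $P$ decreases, $v_k'^2+Pv_k^2$ is nonincreasing. This bounds $v_k'$ up to the zero of $P$.

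Beyond that zero, $v_kv_k'$ is nondecreasing and tends to $0$, so it is nonpositive. Hence $(v_k'^2)'=-2Pv_kv_k'\le0$, and the bound persists. $\square$

## 5. Two examples

**Binary trees.** The simulations of [1] use the laws with $\mu(0)=\mu(2)=\sigma^2/2$. On this family, one round of deletion acts on $x=\mu(2)$ as the logistic map $x\mapsto x(1-x)$. The estimator of Theorem 4.2 is then explicit. Clip $\widehat\nu(2)$ to its admissible range and apply $x\mapsto(1-\sqrt{1-4x})/2$ to it $r$ times. Its error, of order $r^2/\sqrt n$, is optimal.

**Uniform ordered trees.** Let $\mu_0$ be geometric with parameter $1/2$. Then $F(y)=y/(1+y)$, so $\kappa=1/(r+1)$ and $\beta=1/r$. One round of deletion falls exactly on the boundary in Theorem 4.4 and keeps the rate $n^{-1/2}$. For $2\le r=o(\log n)$, the minimax rate over $\mathcal M_r$ is
$$n^{-1/(2r)}\Big(\frac{\log n}r\Big)^{-a+a/(2r)-1/2}.$$

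## References

1. R. Azaïs, A. Genadot, B. Henry. Inference for conditioned Galton-Watson trees from their Harris path. arXiv:1609.01057.
2. K. Bharath, P. Kambadur, D. K. Dey, V. Baladandayuthapani. Inference for large tree-structured data. Preprint, 2014.
3. L. Carleson. Sets of uniqueness for functions regular in the unit circle. *Acta Math.* 87, 1952.
4. B. Hackl, C. Heuberger, S. Wagner. Reducing simply generated trees by iterative leaf cutting. arXiv:1808.00363.
5. H. He, M. Winkel. Invariance principles for pruning processes of Galton-Watson trees. arXiv:1409.1014.
6. A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9, 1934.
7. S. Jana, Y. Polyanskiy, Y. Wu. Extrapolating the profile of a finite population. *COLT*, 2020.
8. H. Kesten. Subdiffusive behavior of random walk on a random cluster. *Ann. Inst. H. Poincaré Probab. Statist.* 22, 1986.
9. A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
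10. J. Neveu. Erasing a branching tree. *Adv. Appl. Probab.*, supplement, 1986.
11. A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.
12. V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
13. J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.
14. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.
15. Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
16. J. A. Shohat, J. D. Tamarkin. *The Problem of Moments*. AMS, 1943.
17. S. Thangavelu. *Lectures on Hermite and Laguerre Expansions*. Princeton University Press, 1993.
18. A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
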